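# A short convergence proof for the projected-gradient variant to Sequential Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—Torrisi, Grammatico, Smith and Morari proposed a variant to Sequential Quadratic Programming (SQP) in which each subproblem is replaced by one warm-started projected gradient step, followed by a line search on an augmented Lagrangian. We give a short, self-contained proof of their descent and global convergence theorems. The argument consists of testing the projection inequality at one explicit point, and needs no multiplier bounds, active-set identification or exactness theorem for the merit function. It also removes the angle condition. For twice continuously differentiable data, every limit point is a KKT point once the penalty parameter exceeds a fixed threshold. Here the iterates must stay in a compact set on which the merit function is defined and the projections are feasible and regular, the Hessian approximations must be bounded, and the gradient step sizes must be bounded away from zero and infinity.

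## I. INTRODUCTION

Nonlinear Model Predictive Control calls for the solution of a non-convex program at every sampling instant. Sequential Quadratic Programming (SQP) is a standard tool for this task, but each of its iterations costs a full Quadratic Program (QP). The method of Torrisi, Grammatico, Smith and Morari [1] takes a single projected gradient step on the QP instead. The main result of [1] is that this step is a descent direction for an augmented Lagrangian, and that a Wolfe line search therefore gives global convergence [1, Theorems 3.2 and 3.3].

The merit function goes back to Fletcher [2]. Smooth exact penalties were used in SQP by Powell and Yuan [3] for equality constraints, and by Boggs, Tolle and Kearsley [4] and Di Pillo, Facchinei and Grippo [5] for inequalities; see the survey [6].

We know of two analyses of the projected-gradient variant. The one in [1] derives descent from the multipliers of the projection, quotes a line-search theorem that requires an angle condition, and quotes an exactness theorem to return to the original problem. The angle condition is asserted, without proof, to hold for large penalty parameters. The journal sequel [7] changes the algorithm, dropping the warm start and treating the multipliers as iterates. Its proof follows [8] and uses strict complementarity, a perturbation theorem for KKT points and identification of the active set.

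In this paper we analyze the algorithm of [1] through the inequality that characterizes a projection. Tested at the origin, it proves the descent theorem in a few lines. Tested at a point built from the matrix that defines the multiplier estimates, it gives a bound that is uniform on a compact set where the usual regularity conditions hold. This one bound replaces the exactness theorem. Under bounds on the Hessian approximations and gradient step sizes, it replaces the angle condition too. The only optimization results we take for granted are the optimality conditions of a projection onto a polyhedron.

Several ingredients are classical. The line-search argument is Wolfe's [9], and absorbing cross terms into the penalty is standard [3], [6]. The test point is a slack-weighted version of the least-norm feasibility step, whose history is recounted in [10]. The simplification comes from observing that, at small constraint residuals, this point satisfies the linearized inequalities and cancels the multiplier term of the slope exactly.

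Section II states the method and the assumptions, and Section III contains the proof. Section IV gives an example showing that a large penalty parameter does not ensure the angle condition. Section V concludes.

## II. THE VARIANT TO SEQUENTIAL QUADRATIC PROGRAMMING

Let $J:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, and consider

$$\min_{z\in\mathbb R^n} J(z)\quad\text{s.t.}\quad g(z)\le 0. \tag{1}$$

A point $z^*$ is *critical* for (1) if, for some $\lambda^*\in\mathbb R^m$,

$$\nabla J(z^*)+\nabla g(z^*)\lambda^*=0,\qquad 0\le\lambda^*\perp g(z^*)\le 0. \tag{2}$$

Strict complementarity, which [1] assumes at such points, is neither used nor claimed here. All norms are Euclidean, and we omit arguments and iteration indices when they are clear.

### A. Merit function

For $x=(z,s)$ with slack $s\in\mathbb R^m_+$, write $A:=\nabla g(z)\in\mathbb R^{n\times m}$ and

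$$c:=g(z)+s,\qquad M:=A^\top A+\operatorname{diag}(s),\qquad \lambda:=-M^{-1}A^\top\nabla J(z). \tag{3}$$

The augmented Lagrangian with penalty parameter $\rho>0$ is

$$\mathcal L_{\rm aug}(x):=J(z)+c^\top\lambda+\frac{\rho}{2}\|c\|^2. \tag{4}$$

It is defined and continuously differentiable wherever $M$ is invertible, that is, wherever the gradients of the constraints with zero slack are linearly independent.

### B. Algorithm

Let $\mathcal C(z):=\{u\in\mathbb R^n\mid g(z)+A^\top u\le0\}$. Given a Hessian approximation $H$, a gradient step size $\alpha>0$ and an initialization $v$, put $w:=(I-\alpha H)v$. The direction $d=(d_z,d_s)$ is

$$d_z:=\Pi_{\mathcal C(z)}(w-\alpha\nabla J),\qquad d_s:=-(c+A^\top d_z), \tag{5}$$

where $\Pi$ is the Euclidean projection. The first iteration uses $v=0$. Iteration $i\ge1$ tries the warm start $v=d_z^{(i-1)}$, keeps it if the resulting step has $w^\top d_z<0$, and uses $v=0$ otherwise. In either case,

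$$w^\top d_z\le0. \tag{6}$$

Since $s+d_s=-(g+A^\top d_z)\ge0$, the KKT conditions of the projection give a vector $\mu$ with

$$\nabla J+A\mu=\frac{w-d_z}{\alpha},\qquad \mu\ge0,\qquad \operatorname{diag}(s+d_s)\mu=0. \tag{7}$$

The next iterate is $x+td$. Let $\Delta:=\nabla\mathcal L_{\rm aug}(x)^\top d$ be the slope, and fix $0<\sigma_1<\sigma_2<1$. When $\Delta<0$, a *Wolfe step* is a $t\in(0,1]$ such that

$$\mathcal L_{\rm aug}(x+td)\le\mathcal L_{\rm aug}(x)+\sigma_1t\Delta, \tag{8a}$$

$$\nabla\mathcal L_{\rm aug}(x+td)^\top d\ge\sigma_2\Delta. \tag{8b}$$

Only Wolfe steps are considered in [1]. As these need not exist, we also allow a *unit step* $t=1$ when $\Delta<0$ and (8a) holds, and a *null step* $t=0$ when $\Delta\ge0$. This only enlarges the set of sequences covered. An admissible step now exists whenever $\mathcal L_{\rm aug}$ is defined on the segment $[x,x+d]$: if $\Delta<0$, take a minimizer of $\mathcal L_{\rm aug}(x+td)-\sigma_1t\Delta$ over $[0,1]$.

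A *run* is an infinite sequence $(x^{(i)})_i$ generated by these rules with a fixed $\rho$.

### C. Assumptions

We keep the labels of [1] where they exist.

**B2.** $\|H^{(i)}\|\le\beta_2$ for all $i$.

**B3.** $0<\underline\alpha\le\alpha^{(i)}\le\bar\alpha$ for all $i$.

**C1.** The iterates lie in a compact set $\mathcal S\subset\mathbb R^n\times\mathbb R^m_+$, fixed independently of $\rho$, on which $\mathcal L_{\rm aug}$ is defined, i.e., $M$ is invertible.

**C3.** At every point of $\mathcal S$ the projection in (5) is feasible, and the constraints active at its solution have linearly independent gradients.

The invertibility in C1 is implicit in the use of (4) in [1]. For the meaning of "active" in C3 and the continuity of the second derivatives we follow [7]. The step sizes $\alpha^{(i)}$ are left unspecified in [1]. B3 is the usual SQP Hessian assumption applied to $I/\alpha^{(i)}$, and we impose it on a run only when dropping the angle condition. The positive definiteness assumption B1 of [1] is not needed.

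## III. PROOF OF CONVERGENCE OF THE ALGORITHM

The proof rests on two relations. By (5), the derivative of $c$ along $d$ is $A^\top d_z+d_s=-c$. Hence

$$\Delta=\nabla J^\top d_z-\lambda^\top c+c^\top\nabla\lambda^\top d-\rho\|c\|^2, \tag{9}$$

where $\nabla\lambda^\top$ is the Jacobian of $\lambda$ with respect to $x$. Next, the projection satisfies $(w-\alpha\nabla J-d_z)^\top(u-d_z)\le0$ for all $u\in\mathcal C(z)$. Expanding and using (6) gives

$$\alpha\nabla J^\top(d_z-u)\le-\|d_z\|^2+(d_z-w)^\top u\qquad\text{for all }u\in\mathcal C(z). \tag{10}$$

The choice $u=0$ yields the descent theorem [1, Theorem 3.2].

**Theorem 3.1:** Let $M$ be invertible and $\mathcal C(z)$ nonempty at the current iterate. If $d\ne0$, then $\Delta<0$ for all sufficiently large $\rho$. If $d=0$, then $z$ is critical for (1).

*Proof:* Let $d\neq0$. Only the last term of (9) depends on $\rho$, which settles the case $c\ne0$. If $c=0$, then $d_z\ne0$ by (5), and $0\in\mathcal C(z)$ because $g=-s\le0$. So (9) and (10) give $\Delta=\nabla J^\top d_z\le-\|d_z\|^2/\alpha<0$.

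If $d=0$, then $c=0$ by (5), and $v=0$ because the warm-start test is strict. Thus (7) reduces to (2). ∎

A better choice of $u$ gives a threshold for $\rho$ that is uniform on $\mathcal S$. Define the residual $r:=(\|d_z\|^2+\|c\|^2)^{1/2}$.

**Lemma 3.2:** Let $\mathcal S$ be as in C1 and C3. There exists $\bar\rho$, depending only on $J,g,\mathcal S,\beta_2,\underline\alpha,\bar\alpha$, such that

$$r^2\le\tfrac12\|v\|^2-2\bar\alpha\Delta \tag{11}$$

whenever $\rho\ge\bar\rho$, $x\in\mathcal S$, $\|H\|\le\beta_2$, $\alpha\in[\underline\alpha,\bar\alpha]$ and (6) holds.

*Proof:* We write $K$ for constants that depend only on the listed data. The quantities $\nabla J$, $A$, $c$, $M^{-1}$, $\lambda$ and $\nabla\lambda$ are bounded on $\mathcal S$, and $\|d\|\le Kr$ by (5). We claim that for every $x\in\mathcal S$ there is $u\in\mathcal C(z)$ with

$$\|u\|\le K\|c\|,\qquad \nabla J^\top u-\lambda^\top c\le K\|c\|^2. \tag{12}$$

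Let $y:=M^{-1}c$. If $\|y\|\le1$, take $u:=-Ay$. Then $\nabla J^\top u=\lambda^\top c$ by the symmetry of $M$, so (12) holds. Moreover $u\in\mathcal C(z)$, because

$$g+A^\top u=(c-s)-\big(c-\operatorname{diag}(s)y\big)=\operatorname{diag}(s)y-s\le0.$$

If $\|y\|>1$, then $\|c\|\ge1/K$, so any $u\in\mathcal C(z)$ bounded independently of $x$ satisfies (12). To find one, note that by C3 each $\mathcal C(z)$ contains a point whose active gradients are independent. A small move in a direction having inner product $-1$ with each of them makes all the inequalities strict. The resulting point lies in $\mathcal C(z')$ for all $z'$ near $z$, and finitely many such neighborhoods cover $\mathcal S$. This proves the claim.

Now split $\nabla J^\top d_z=\nabla J^\top(d_z-u)+\nabla J^\top u$ in (9). By (10), (12) and $\|w\|\le K\|v\|$,

$$\Delta\le-\frac{\|d_z\|^2}{\bar\alpha}+K\|c\|\,(r+\|v\|)-\rho\|c\|^2.$$

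By Young's inequality, the middle term is at most

$$\frac{r^2}{2\bar\alpha}+\frac{\|v\|^2}{4\bar\alpha}+\frac32\bar\alpha K^2\|c\|^2.$$

Hence (11) holds with $\bar\rho:=1/\bar\alpha+\frac32\bar\alpha K^2$. ∎

The line search controls the last term of (11), by the argument of Wolfe [9].

**Lemma 3.3:** Let a run satisfy C1, with any $\rho>0$. Then $\Delta^{(i)}/\|d^{(i)}\|\to0$ along its Wolfe steps, if there are infinitely many. Along the whole run,

$$-\Delta^{(i)}\le o(1)\,\big(1+\|d^{(i)}\|\big). \tag{13}$$

*Proof:* The merit values are nonincreasing and bounded below, so $t^{(i)}\Delta^{(i)}\to0$ by (8a). Suppose that, for some $\varepsilon>0$, infinitely many Wolfe steps have $-\Delta\ge\varepsilon\|d\|$. Along them $\|td\|\le-t\Delta/\varepsilon\to0$, whereas (8b) gives

$$\|\nabla\mathcal L_{\rm aug}(x+td)-\nabla\mathcal L_{\rm aug}(x)\|\ge(1-\sigma_2)\frac{-\Delta}{\|d\|}\ge(1-\sigma_2)\varepsilon.$$

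This contradicts the uniform continuity of $\nabla\mathcal L_{\rm aug}$ on $\mathcal S$, and proves the first assertion. Then (13) follows, because $\Delta=t\Delta\to0$ along unit steps and $-\Delta\le0$ at null steps. ∎

The convergence theorem of [1] is conditional on its inequality (16). That display is corrupted in our copy. We read it as the angle condition of the standard SQP analysis [6], which yields the conclusion $\nabla\mathcal L_{\rm aug}\to0$ drawn in [1]: for some $\gamma>0$ and all $i$,

$$-\Delta^{(i)}\ge\gamma\,\|\nabla\mathcal L_{\rm aug}(x^{(i)})\|\,\|d^{(i)}\|. \tag{14}$$

Part (i) below is then [1, Theorem 3.3], together with its consequence for (1). Part (ii) dispenses with the condition, and so does not depend on how it is read.

**Theorem 3.4:** Consider a run satisfying C1.

(i) If all steps are Wolfe steps and (14) holds, then $\nabla\mathcal L_{\rm aug}(x^{(i)})\to0$. If in addition C3 holds and $\rho$ exceeds a threshold depending only on $J,g,\mathcal S$, then every limit point of $(z^{(i)})_i$ is critical for (1).

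(ii) If B2, B3 and C3 hold and $\rho\ge\bar\rho$, then $d^{(i)}\to0$. At every limit point $x^*=(z^*,s^*)$, we have $s^*=-g(z^*)$, the point $z^*$ is critical for (1) with multiplier $\lambda(x^*)$, and $x^*$ is a KKT point of $\mathcal L_{\rm aug}$ subject to $s\ge0$. If (1) has finitely many critical points, the whole run converges.

*Proof:* (i) By (14) and Lemma 3.3, $\gamma\|\nabla\mathcal L_{\rm aug}(x^{(i)})\|\le-\Delta^{(i)}/\|d^{(i)}\|\to0$. At a limit point $x^*$, form the direction (5) with $\alpha=1$, $H=I$ and $v=0$. Its slope is zero. Lemma 3.2 with $\underline\alpha=\bar\alpha=\beta_2=1$ therefore gives $r=0$ for $\rho$ above the corresponding threshold. Hence $d=0$, and Theorem 3.1 applies.

(ii) Let $r_i$ be the residual at iteration $i$. Since $\|v^{(i)}\|\le r_{i-1}$ and $\|d^{(i)}\|\le Kr_i$, (11) and (13) give

$$r_i^2\le\tfrac12r_{i-1}^2+o(1)\,(1+r_i^2).$$

For large $i$ this implies $r_i^2\le\frac34r_{i-1}^2+o(1)$, so $r_i\to0$. Consequently $c^{(i)}$, $d^{(i)}$ and $w^{(i)}$ tend to zero.

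Take a subsequence converging to $x^*$. Then $g(z^*)=-s^*\le0$. Multiplying the first equation of (7) by $A^\top$ and adding the last gives

$$\big(M+\operatorname{diag}(d_s)\big)\mu=-A^\top\nabla J+o(1).$$

As $M(x^*)$ is invertible, $\mu\to\lambda(x^*)$ along the subsequence, and (7) becomes (2) in the limit. Since $c(x^*)=0$, we also have $\nabla_z\mathcal L_{\rm aug}(x^*)=\nabla J+A\lambda=0$ and $\nabla_s\mathcal L_{\rm aug}(x^*)=\lambda(x^*)$. The latter is nonnegative and complementary to $s^*$, as required.

Finally, the run is bounded and its increments tend to zero. Such a sequence converges if it has only finitely many limit points. ∎

## IV. EXAMPLE: THE ANGLE CONDITION AND THE WARM START

This section is not used in the proof. It explains why part (ii) of Theorem 3.4 is needed and why null steps are allowed. Let

$$J(z)=\tfrac12z_1^2-z_2,\qquad g(z)=z_2.$$

The solution is $z^*=0$ with $\lambda^*=1$. Here $M=1+s$, and C3 holds everywhere. On the plane $s=0$ we have $\mathcal L_{\rm aug}=\frac12z_1^2+\frac\rho2z_2^2$. Take $\alpha=1$, $\sigma_1=\frac14$ and $\sigma_2=\frac34$, and start from $z^{(0)}=(2,2\varepsilon)$, $s^{(0)}=0$, where $0<\varepsilon\le1$.

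*1) The angle condition can fail for every $\rho$:* With $H=I$, each iteration has $w=0$, $d_z=-z$ and $d_s=0$, and $t=\frac12$ is a Wolfe step. The resulting run converges to the solution, but $\nabla_s\mathcal L_{\rm aug}\to\lambda^*=1$. By Theorem 3.4(i), (14) is violated. At a solution with a nonzero multiplier, criticality of the merit function must therefore be understood relative to $s\ge0$.

*2) A warm start can give ascent:* Perform the same first iteration, so that $z^{(1)}=(1,\varepsilon)$ and the trial initialization is $v=(-2,-2\varepsilon)$. Now use

$$H^{(1)}=\begin{bmatrix}3/2&1/2\\1/2&2\end{bmatrix}\succ0.$$

Then $w=(1+\varepsilon,1+2\varepsilon)$, $d_z=(\varepsilon,-\varepsilon)$ and $d_s=0$. The warm start is accepted, since $w^\top d_z=-\varepsilon^2$. However, $\Delta=\varepsilon-\rho\varepsilon^2$ is positive for $\varepsilon<1/\rho$. Thus no single $\rho$ gives descent at every iteration for all these starting points, although they lie in one compact set.

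This effect is due to the warm start alone. When $v=0$ and $\rho\ge\bar\rho$, (11) shows that every nonzero direction is a descent direction.

## V. OUTLOOK AND CONCLUSION

The descent and convergence theorems of [1] both follow from the projection inequality (10). The first uses $u=0$. The second uses $u=-AM^{-1}c$ when the constraint residual is small, and any uniformly bounded point of $\mathcal C(z)$ otherwise. Under B2, B3, C1 and C3, the resulting estimate and Wolfe's argument give a contracting recursion for the residual, with a fixed penalty parameter and no angle condition.

As in [1], confinement of the iterates to a compact set is assumed, and the threshold for $\rho$ depends on that set. A natural next step is to use (11), which can be checked at each iteration, to adjust $\rho$ online.
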